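\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\la}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\si}{\sigma}
\newcommand{\vs}{\varepsilon}
\newcommand{\inl}{\int_{-\pi}^{\pi}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem*{TA}{Theorem A}
\theoremstyle{definition}
\newtheorem{den}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title{On the prediction error for a class of deterministic stationary
sequences: a short proof of a theorem of Babayan and Ginovyan}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Let $\si_n^2(f)$ be the mean squared error of the best linear one-step
prediction of a stationary sequence with spectral density $f$ from its last
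$n$ values. For deterministic sequences with $\si_{n+1}(f)/\si_n(f)\to1$,
Babayan and Ginovyan proved that $\si_n^2(fg)/\si_n^2(f)$ tends to the
geometric mean of $g=h|t|^\al$. Here $\al>0$, $t\not\equiv0$ is a
trigonometric polynomial, and $h$ is a Riemann integrable function lying
between two positive constants. We give a short, self-contained proof, in
which the polynomials competing in the prediction problem are multiplied by
two fixed polynomials. It uses no orthogonal polynomials, no form of
Szeg\H{o}'s limit theorem, and no induction on the exponent. The same proof
allows $|t|^\al$ to be replaced by a finite product of real powers of moduli of
nonzero trigonometric or algebraic polynomials, provided that $fg$ is
integrable. Two examples are included.
\end{abstract}

\section{Introduction}
\label{Int}

Consider a stationary sequence $X(j)$, $j\in\mathbb{Z}$, with mean zero and
spectral density $f(\la)$, $\la\in\Lambda:=[-\pi,\pi]$. When $X(0)$ is
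estimated linearly from the $n$ preceding values, the smallest attainable mean
squared error is
$$
\si_n^2(f):=\min_{c_1,\ldots,c_n\in\mathbb{C}}
\mathbb{E}\Big|X(0)-\sum_{j=1}^n c_jX(-j)\Big|^2 .
$$
The Kolmogorov--Szeg\H{o} theorem (see Grenander and Szeg\H{o} \cite{GS})
identifies the limit of $\si_n^2(f)$ as $2\pi G(f)$, where $G$ is the geometric
mean. If $G(f)=0$, the sequence is called {\it deterministic}, and one wants to
know how fast the error tends to zero.

Rosenblatt \cite{Ros} answered this question for the even density given on
$(0,\pi)$ by
\begin{equation}
\label{fa}
f_a(\la)=\frac{e^{(2\la-\pi)\varphi(\la)}}{\cosh(\pi\varphi(\la))},
\qquad \varphi(\la)=\frac a2\cot\la,\quad a>0.
\end{equation}
He found that, with an explicit constant $K_a>0$,
\begin{equation}
\label{ros}
\si_n^2(f_a)\sim K_an^{-a}\quad\text{as } n\to\infty.
\end{equation}
To carry such a rate over from a density $f$ to a product $fg$, one compares
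the two prediction errors. Babayan, Ginovyan and Taqqu \cite{BGT} did this for
$f$ in the class
$$
\mathcal{F}:=\Big\{f\in L^1(\Lambda):\ f\ge0,\ G(f)=0,\
\lim_{n\to\infty}\frac{\si_{n+1}(f)}{\si_n(f)}=1\Big\}
$$
and for $g=ht_1/t_2$ with $fg\in L^1(\Lambda)$. Here $t_1,t_2\not\equiv0$ are
nonnegative trigonometric polynomials, and $h$ belongs to the class $B_+^-$ of
Riemann integrable functions lying between two positive constants. Babayan and
Ginovyan \cite{BG} then treated singularities of fractional order; see also
their survey \cite{BGs} of the subject. Their main theorem reads as follows.

\begin{TA}[{Babayan and Ginovyan \cite[Theorem 4.1]{BG}}]
Suppose that $f\in\mathcal{F}$ and $g=h|t|^\al$, where $h\in B_+^-$, $\al>0$,
and $t\not\equiv0$ is a trigonometric polynomial. Then $G(g)>0$,
$fg\in\mathcal{F}$, and
\begin{equation}
\label{lim}
\lim_{n\to\infty}\frac{\si_n^2(fg)}{\si_n^2(f)}=G(g).
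\end{equation}
\end{TA}

The proof in \cite{BG} starts from the theorem of \cite{BGT} and from two
one-sided estimates of that paper. It reaches the exponent $1/2$, then the
exponents $1/2^m$ and $k/2^m$ by two inductions, and finally a general $\al$ by
approximation. The intermediate densities in the inductions must be shown to
remain in $\mathcal{F}$.

Relation \eqref{lim} has an older history in the theory of orthogonal
polynomials on the unit circle, in work of Nevai, of Rakhmanov, and of
M\'at\'e, Nevai and Totik \cite{MNT}; see Simon \cite[Sections 2.9 and 9.4]{Si}
and Borichev et al.\ \cite[Section 2.2]{BKS}. In particular, \cite{MNT}
considers factors $g$ such that $g$ and $1/g$ become bounded after
multiplication by a suitable polynomial. The base measure there has an almost
everywhere positive density or, more generally, monic orthogonal polynomials
satisfying $\Phi_n(0)\to0$, which is equivalent to $\si_{n+1}/\si_n\to1$. That
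theory relies on limit theorems for the orthogonal polynomials themselves. We
borrow from it the form of our hypothesis on $g$, and we claim no priority for
the limit relation. The contribution of this paper is the proof.

The proof rests on one observation. For each $\theta>1$ there are polynomials
$q_+$ and $q_-$, with constant term $1$, such that on the unit circle
$$
|q_+|^2g\le\theta\,G(g),\qquad |q_-|^2\le\frac{\theta}{G(g)}\,g .
$$
Since these bounds are pointwise, they may be integrated against any density.
They trap $\si_n^2(fg)/G(g)$ between $\theta^{-1}\si_{n+k}^2(f)$ and
$\theta\si_{n-k}^2(f)$ for a fixed $k$, and \eqref{lim} follows. All exponents,
as well as the factor $h$, are handled at once. The polynomials come from the
Weierstrass approximation theorem and a Taylor expansion. We use no result of
\cite{BG,BGT,MNT}, no orthogonality, no Fej\'er--Riesz factorization, and not
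even the Kolmogorov--Szeg\H{o} theorem.

Our conventions are as follows. A spectral density is a nonnegative function in
$L^1(\Lambda)$ with positive integral. Riemann integrable functions are
understood to be bounded, so by Lebesgue's criterion they are exactly the
bounded functions that are continuous at almost every point. For a function $p$
of the complex variable $z$, we abbreviate $|p(e^{i\la})|$ to $|p|$. The
relation $a_n\sim b_n$ means that $a_n/b_n\to1$.

Section \ref{pre} collects the definitions and elementary facts that we need.
The results are stated in Section \ref{main} and proved in Section \ref{P}.
Section \ref{Ex} is devoted to examples.

\section{Preliminaries}
\label{pre}

\subsection{The finite prediction error and weak variation}

Let $\mathcal{Q}_n^*$ be the set of complex polynomials $p$ of degree at most
$n$ with $p(0)=1$. In spectral terms, the definition of the prediction error is
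\begin{equation}
\label{min}
\si_n^2(f)=\min_{p\in\mathcal{Q}_n^*}\inl|p|^2f\,d\la .
\end{equation}
As in \cite{BGT}, a sequence of positive numbers $a_n$ is called {\it weakly
varying} if $a_{n+1}/a_n\to1$. In that case $a_{n\pm k}/a_n\to1$ for every
fixed $k$.

\subsection{The geometric mean}

For $w\ge0$ with $\ln w\in L^1(\Lambda)$ we put
$$
G(w):=\exp\Big\{\frac1{2\pi}\inl\ln w\,d\la\Big\},
$$
and we put $G(w):=0$ if $\ln w\notin L^1(\Lambda)$. Singularities will be
removed by polynomials of the form
\begin{equation}
\label{r}
r(z)=\prod_{j=1}^d(1-e^{-i\la_j}z),\qquad \la_1,\ldots,\la_d\in\Lambda,
\end{equation}
where the points may repeat and $d=0$ is allowed. Such a polynomial satisfies
\begin{equation}
\label{Gr}
r(0)=1,\qquad \ln|r|\in L^1(\Lambda),\qquad G(|r|^2)=1 .
\end{equation}
Indeed, the integral $I=\inl\ln|1-e^{i\la}|\,d\la$ converges absolutely, and
the identity $|1-e^{2i\la}|=|1-e^{i\la}|\,|1-e^{i(\la+\pi)}|$ gives $I=2I$.
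Hence $I=0$.

\subsection{Trigonometric majorants}
\label{maj}

A real Riemann integrable function $v$ on $\Lambda$ has real trigonometric
polynomial majorants $u\ge v$ with $\inl(u-v)\,d\la$ arbitrarily small. To
check this classical fact, majorize $v$ by the step function of an upper
Darboux sum. Raise the step function near the partition points, including
$\pm\pi$, to make it continuous and periodic. Finally, approximate the result
uniformly within $\eta$ by a real trigonometric polynomial, and add $\eta$.
Each step increases the integral by as little as we please.

\section{Comparison of prediction errors: The main results}
\label{main}

\begin{den}
\label{dP}
The class $\mathcal{P}$ consists of the functions $g:\Lambda\to[0,\infty)$ that
are continuous at almost every point and satisfy
\begin{equation}
\label{gP}
|r|^2g\le M\quad\text{and}\quad|r|^2\le Mg\qquad\text{on }\Lambda
\end{equation}
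for some constant $M>0$ and some polynomial $r$ of the form \eqref{r}.
\end{den}

Thus $g$ and $1/g$ may be unbounded near finitely many points, where they grow
at most like a power. The first theorem requires no regularity of $f$.

\begin{thm}
\label{T1}
Let $g\in\mathcal{P}$ and $\theta>1$. Then $\ln g\in L^1(\Lambda)$, and there
is $k=k(g,\theta)\in\mathbb{N}$ such that
\begin{equation}
\label{sand}
\theta^{-1}G(g)\,\si_{n+k}^2(f)\le\si_n^2(fg)\le\theta\,G(g)\,\si_{n-k}^2(f)
\end{equation}
for all $n>k$ and all spectral densities $f$ with $fg\in L^1(\Lambda)$.
\end{thm}

\begin{thm}
\label{T2}
Let $f$ be a spectral density for which $\{\si_n(f)\}$ is weakly varying, and
let $g\in\mathcal{P}$ be such that $fg\in L^1(\Lambda)$. Then $G(g)>0$,
relation \eqref{lim} holds, and $\{\si_n(fg)\}$ is weakly varying. If
$f\in\mathcal{F}$, then also $fg\in\mathcal{F}$.
\end{thm}

\begin{cor}
\label{C1}
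Let $f\in\mathcal{F}$ and
\begin{equation}
\label{prod}
g(\la)=h(\la)\,|t_1(\la)|^{\al_1}\cdots|t_m(\la)|^{\al_m},
\end{equation}
where $h\in B_+^-$, $\al_j\in\mathbb{R}$, and each $t_j\not\equiv0$ is a
trigonometric or an algebraic polynomial. (At the zeros of the $t_j$, any
finite nonnegative values may be assigned to $g$.) If $fg\in L^1(\Lambda)$,
then $G(g)>0$, $fg\in\mathcal{F}$, and \eqref{lim} holds.
\end{cor}

\begin{rem}
When the exponents are positive, $g$ is bounded and the condition
$fg\in L^1(\Lambda)$ is automatic. So Corollary \ref{C1} contains Theorem A in
full, together with \cite[Corollary 4.1]{BG}. It also contains
\cite[Theorem 4.4]{BG}, on algebraic polynomials, and \cite[Theorem 4.2]{BG},
on $g=ht^{-\al}$ with $t\ge0$ and $\al>0$. The latter assumes
$ft^{-[\al]-1}\in L^1(\Lambda)$, where $[\al]$ is the integer part of $\al$,
while here $ft^{-\al}\in L^1(\Lambda)$ is enough.
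\end{rem}

\begin{rem}
In Theorem \ref{T2}, the condition $g\in\mathcal{P}$ cannot be weakened to
$\ln g\in L^1(\Lambda)$. Counterexamples are given by Borichev et al.\
\cite[Theorems 4 and 5]{BKS}.
\end{rem}

\section{Proofs}
\label{P}

\subsection{Lemmas}

The ideas behind both lemmas are known. Multiplication of a competing
polynomial by a fixed one is a standard device. It is used in \cite{BGT} with
Fej\'er--Riesz factors, alongside trigonometric approximation of Riemann
integrable functions. Lemma \ref{L2} is the elementary upper estimate for
weighted Chebyshev polynomials on the circle; for much more general results see
Widom \cite{W} and Alpan and Zinchenko \cite{AZ}. We prove both lemmas in full.

\begin{lem}
\label{L1}
Let $f_1,f_2$ be spectral densities, and suppose that $|q|^2f_2\le cf_1$ for
some $q\in\mathcal{Q}_k^*$ and $c>0$. Then
$\si_{n+k}^2(f_2)\le c\,\si_n^2(f_1)$ for all $n$.
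\end{lem}

\begin{proof}
If $p\in\mathcal{Q}_n^*$, then $pq\in\mathcal{Q}_{n+k}^*$, so by \eqref{min}
$$
\si_{n+k}^2(f_2)\le\inl|pq|^2f_2\,d\la\le c\inl|p|^2f_1\,d\la .
$$
Now minimize over $p$.
\end{proof}

\begin{lem}
\label{L2}
Let $w\ge0$ be Riemann integrable and let $c>G(w)$. Then there is a polynomial
$s$ with $s(0)=1$ and $|s|^2w\le c$ on $\Lambda$.
\end{lem}

\begin{proof}
By monotone convergence, $G(w+\vs)<c$ for some $\vs>0$. The function
$\ln(w+\vs)$ is Riemann integrable, and its mean value is less than $\ln c$. By
Section \ref{maj}, it has a real majorant
$u(\la)=\sum_{|j|\le\nu}u_je^{ij\la}$ with $u_0<\ln c$. Put
$$
F(z):=\exp\Big\{-\sum_{j=1}^\nu u_jz^j\Big\}.
$$
Since $u_{-j}=\overline{u_j}$, we have $|F|^2=e^{u_0-u}$. Since $w\le e^u$, it
follows that
$$
|F|^2w\le e^{u_0}<c .
$$
The Taylor polynomials at $0$ of the entire function $F$ have constant term $1$
and converge to $F$ uniformly on the unit circle. As $w$ is bounded, any one of
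sufficiently high order can serve as $s$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{T1}]
Take $r$ and $M$ as in \eqref{gP}. Put $w_\pm:=|r|^2g^{\pm1}$, with $w_\pm:=0$
at the zeros of $|r|$. These two functions are bounded by $M$ and continuous
almost everywhere, hence Riemann integrable. Outside the zeros of $|r|$ we have
$|\ln g|\le\ln M-2\ln|r|$. So \eqref{Gr} shows that $\ln g\in L^1(\Lambda)$ and
$G(w_\pm)=G(g)^{\pm1}$.

Let $s_\pm$ be the polynomials given by Lemma \ref{L2} for $w=w_\pm$ and
$c=\theta G(g)^{\pm1}$. The products $q_\pm:=rs_\pm$ both belong to
$\mathcal{Q}_k^*$ for some $k=k(g,\theta)$, and everywhere on $\Lambda$
\begin{equation}
\label{q}
|q_+|^2g=|s_+|^2w_+\le\theta\,G(g),\qquad
|q_-|^2=|s_-|^2w_-\,g\le\frac{\theta}{G(g)}\,g .
\end{equation}
Multiplying these inequalities by $f$ and applying Lemma \ref{L1}, we get
$$
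\si_n^2(fg)\le\theta\,G(g)\,\si_{n-k}^2(f),\qquad
\si_{n+k}^2(f)\le\frac{\theta}{G(g)}\,\si_n^2(fg),
$$
which is \eqref{sand}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Since $\ln g\in L^1(\Lambda)$, we have $G(g)>0$. Divide \eqref{sand} by
$\si_n^2(f)$ and let $n\to\infty$. By weak variation, all limit points of
$\si_n^2(fg)/\si_n^2(f)$ lie between $\theta^{-1}G(g)$ and $\theta G(g)$.
Letting $\theta\downarrow1$ gives \eqref{lim}. Thus
$\si_n(fg)\sim G(g)^{1/2}\si_n(f)$, and $\{\si_n(fg)\}$ is weakly varying.
Finally, if $\ln f\notin L^1(\Lambda)$, then
$\ln f+\ln g\notin L^1(\Lambda)$, so $G(f)=0$ implies $G(fg)=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
The function $g$ is continuous almost everywhere, so by Theorem \ref{T2} it
suffices to verify \eqref{gP}. This condition is preserved under products, and
$h$ satisfies it with $r=1$. It remains to consider one factor $|t|^\al$.

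Let $\la_1,\ldots,\la_d$ be the zeros of $t$ in $\Lambda$, listed with
multiplicity, and let $r_0$ be the corresponding polynomial \eqref{r}. The
quotient $t(\la)/\prod_j(\la-\la_j)$ extends to a continuous function without
zeros on $\Lambda$, and $|1-e^{i(\la-\la_j)}|\le|\la-\la_j|$. Hence
$|r_0|\le C|t|$ for some constant $C$. Take $r=r_0^N$ with an integer
$N>|\al|/2$. Outside the zeros of $t$,
$$
|r|^2|t|^{\pm\al}\le C^{2N}|t|^{2N\pm\al},
$$
and the right-hand side is bounded. At the zeros of $t$ we have $|r|=0$, so
\eqref{gP} holds there as well.
\end{proof}

\section{Examples}
\label{Ex}

The first example exhibits the polynomials $q_\pm$ for a single power
singularity. The second applies Theorem \ref{T2} to factors that need not have
the form \eqref{prod}.

\begin{exa}
Let $g(\la)=|1-e^{i\la}|^\al$ with $\al>0$, so that $G(g)=1$. For $0<\rho<1$
and $|z|=1$,
$$
|1-\rho z|^2=(1-\rho)^2+\rho|1-z|^2\ge\Big(\frac{1+\rho}2\Big)^2|1-z|^2 .
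$$
Fix an integer $N>\al/2$, and put $F_+(z)=(1-\rho z)^{-\al/2}$ and
$F_-(z)=(1-\rho z)^{\al/2-N}$, with $F_\pm(0)=1$. On the unit circle we then
have
$$
|F_+|^2\,|1-z|^\al\le\Big(\frac2{1+\rho}\Big)^{\al},\qquad
|F_-|^2\,|1-z|^{2N-\al}\le\Big(\frac2{1+\rho}\Big)^{2N-\al}.
$$
Given $\theta>1$, both bounds are less than $\theta$ for $\rho$ close to $1$.
The bounds for $q_\pm$ in \eqref{q} therefore hold if $q_+$ is a Taylor
polynomial of $F_+$ and $q_-$ is $(1-z)^N$ times a Taylor polynomial of $F_-$,
both of high order. The construction is the same for integer, dyadic and
irrational $\al$.
\end{exa}

\begin{exa}
Let $g(\la)=|\la|^{\beta(\la)}$ for $\la\ne0$ and $g(0)=1$, where $\beta$ is a
real Riemann integrable function. Take $r(z)=(1-z)^N$ with $2N>\sup|\beta|$.
For $\la\ne0$,
$$
|r|^2g^{\pm1}\le|\la|^{2N\pm\beta(\la)}\le\pi^{4N},
$$
so $g\in\mathcal{P}$. The density $f_a$ in \eqref{fa} is bounded and vanishes
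at $0$ faster than any power, whence $f_ag\in L^1(\Lambda)$. By \eqref{ros},
the sequence $\{\si_n(f_a)\}$ is weakly varying, and Theorem \ref{T2} gives
$\si_n^2(f_ag)\sim K_aG(g)n^{-a}$.

In particular, suppose that $\beta$ equals a constant $\al_-$ on $[-\pi,0)$ and
a constant $\al_+$ on $(0,\pi]$. Since $\int_0^\pi\ln\la\,d\la=\pi\ln(\pi/e)$,
we obtain
$$
\si_n^2(f_ag)\sim K_a\Big(\frac\pi e\Big)^{(\al_-+\al_+)/2}n^{-a}
\quad\text{as } n\to\infty .
$$
For $\al_-=\al_+$ the factor multiplying $K_a$ is the one found in
\cite[Example 6.2]{BG}. For $\al_-\ne\al_+$ the function $g$ has different
orders on the two sides of the origin, and so is not of the form \eqref{prod}.
\end{exa}

\end{document}
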